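# The price of changing scalarizations in the vector proximal method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal method for convex vector optimization in which the linear scalarization may change at every iteration, and we determine the worst-case behavior of its iterates when no descent constraint is imposed. Suppose that the objective is bounded below, the step sizes are bounded above and away from zero, and the scalarizations lie in an order interval $[z,\rho z]$. Then the scalarized value at the $n$-th iterate is $O(n^{(\rho-1)/(\rho+1)})$, and if there is an ideal point the error is $O(n^{-2/(1+\rho)})$. Neither exponent can be improved uniformly in the number of objectives. In particular, for every $\rho>1$ the values can be unbounded although the method starts at an efficient point. For quadratic maps with an ideal point and exact steps of constant size, the optimal decay exponent over all ordering cones is $4\sqrt\rho/(1+\sqrt\rho)^2$. We also treat $m$ objectives with a common minimizer, used one at a time with a constant step size, in an order that may change between sweeps. For Lipschitz objectives, and for projections onto convex sets, the worst-case error after $k$ sweeps is $k^{-\Theta(1/m)}$ as $m\to\infty$. Thus a fixed accuracy can require exponentially many sweeps.

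## 1 Introduction

Let $X$ be a Hilbert space, $Y$ a Banach space ordered by a closed, convex and pointed cone $C$ with nonempty interior, and $F$ a $C$-convex map from $X$ to $Y\cup\{+\infty_C\}$. Each nonzero element $z$ of the positive polar cone $C^+$ defines a convex function $\langle F(\cdot),z\rangle$, whose minimizers are weakly efficient for $F$. Our subject is the iteration

$$x_n=\operatorname{argmin}_{x\in X}\Big\{\langle F(x),z_n\rangle+\frac1{2\lambda_n}\|x-x_{n-1}\|^2\Big\},\tag{1}$$

in which the scalarization $z_n$ changes with $n$.

For constant $z_n$ this is the proximal point method for a single function $f$. Güler [7] proved that, for every $u$,

$$f(x_n)-f(u)\le\frac{\|x_0-u\|^2}{2\Lambda_n},\qquad \Lambda_n=\lambda_1+\dots+\lambda_n.\tag{2}$$

Bonnel, Iusem and Svaiter [3] allowed arbitrary $z_n$, but restricted the subproblem to $\Omega_n=\{x:F(x)\preceq_C F(x_{n-1})\}$. Under a completeness assumption they proved weak convergence to a weakly efficient point. Their Remarks 4 and 5 identify the freedom to change $z_n$ as the novelty of the method, raise the question of how to use it, and point out that the descent constraint $x\in\Omega_n$ can be hard to enforce.

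We ask what this freedom costs if the constraint is dropped. With the constraint, (2) survives any change of scalarization (Proposition 1). Without it, one might expect weights confined to a bounded range to affect only the constant in (2), at least when $F$ has an ideal point, that is, a point minimizing all scalarizations at once. In fact they change the exponent.

Assume first that the step sizes are bounded above and away from zero and that, for some $z\in C^+\setminus\{0\}$ and $\rho\ge1$,

$$z_n-z\in C^+,\qquad \rho z-z_n\in C^+\qquad\text{for all }n.\tag{3}$$

For finitely many objectives, this says that each weight varies within a factor $\rho$. We prove the following.

i) If $F$ has an ideal point, the error at $x_n$ is $O(n^{-2/(1+\rho)})$. If $F$ is only bounded below, then $\langle F(x_n),z\rangle=O(n^{(\rho-1)/(\rho+1)})$. For $\rho>1$, any better exponent fails on a single problem in $\ell^2$ with finitely many objectives, whose number depends on $\rho$ and on the exponent (Theorems 1 and 2).

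ii) For quadratic maps with an ideal point and exact steps of constant size, the best decay exponent valid for all cones is $4\sqrt\rho/(1+\sqrt\rho)^2$ (Theorem 3).

Condition (3) excludes the cheapest strategy, which is to use one objective at a time. That strategy includes incremental proximal methods and successive projections.

iii) Suppose that $m$ objectives have a common minimizer, the step size is constant, and each sweep uses them in an arbitrary order. For Lipschitz objectives, and for projections onto convex sets, the error after $k$ exact sweeps is $O(k^{-1/(10m)})$. For $m\ge1000$ it can be as large as $0.7\,k^{-150/m}$, even for projections of a unit vector onto subspaces (Theorems 4 and 5).

So accuracy $\varepsilon$ takes $\varepsilon^{-\Theta(m)}$ sweeps in the worst case. With a fixed order the count is polynomial in $m$ and $1/\varepsilon$, and with the descent constraint it is $O(1/\varepsilon)$.

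We turn to earlier work. Rates for multiobjective descent methods, such as those in [16], use the monotonicity that is missing here. Weak convergence of projections under almost cyclic control goes back to Browder [4], and linear rates are known under regularity assumptions [2]. Evron et al. [6] give polynomial last-iterate bounds for cyclic projections onto subspaces. They also show that no decay is guaranteed when the order and the number of subspaces are unrestricted. Last-iterate bounds for incremental methods appear in [5] and, for arbitrary permutations, in [11], with step sizes that shrink as the number of sweeps grows. Large constant steps are treated in [1] under random sampling. We know of no earlier determination of the exponents in (i) and (ii), or of the dependence on $m$ in (iii).

Several of our tools are borrowed. The moving reference point in Theorems 1 and 3 is due to Zamani and Glineur [17], and Theorem 4 compares later iterates with earlier ones as in [14]. Theorem 2 adds a damped memory term to the triangular constructions of [9] and [17]. Theorem 5 chains nearly lossless rotations made of projections, an idea of Paszkiewicz [13] developed in [10]. We produce these rotations with Pancharatnam's phase [12].

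Section 2 fixes the setting and states the method. Section 3 deals with scalarizations satisfying (3), and Section 4 with one objective at a time. Section 5 discusses the scope of the results.

## 2 Problem statement and notation

We write $y\preceq_C y'$ when $y'-y\in C$, and put $C^+=\{z\in Y^*:\langle y,z\rangle\ge0\ \ \forall y\in C\}$. The map $F$ is proper and $C$-convex, and $\langle+\infty_C,z\rangle=+\infty$ for $z\in C^+\setminus\{0\}$. Thus $\langle F(\cdot),z\rangle$ is convex for each such $z$. As in [3], $F$ is *positively lower semicontinuous* if all these functions are lower semicontinuous. This guarantees that the iterates exist, and our upper bounds make no other use of it.

A point $u$ is *ideal* if $F(u)\preceq_C F(x)$ for all $x$. Subtracting a constant from $F$ does not change the iterates, so we express boundedness below as follows.

**(B)** $F(x)\in C$ for all $x\in\operatorname{dom}F$.

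When $u$ is ideal we normalize so that $F(u)=0$. The space $\mathbb R^m$ is ordered by $\mathbb R^m_+$, and $\mathbf 1=(1,\dots,1)$. For a convex $f$ finite at $x$, the set $\partial_\varepsilon f(x)$ consists of those $g$ with $f(p)\ge f(x)+\langle g,p-x\rangle-\varepsilon$ for all $p$.

The variable scalarization proximal method, called **VSP** below, uses a tolerance $\sigma\in[0,1)$, step sizes $\lambda_n>0$ and scalarizations $z_n\in C^+\setminus\{0\}$. Put $f_n=\langle F(\cdot),z_n\rangle$.

**Initialization:** Take any $x_0\in\operatorname{dom}F$.

**Iterative step:** Given $x_{n-1}$, find $x_n$ and $\varepsilon_n\ge0$ with

$$x_{n-1}-x_n\in\lambda_n\partial_{\varepsilon_n}f_n(x_n),\qquad 2\lambda_n\varepsilon_n\le\sigma\|x_{n-1}-x_n\|^2.\tag{4}$$

The error criterion comes from [15]. The steps are *exact* if $\sigma=0$, in which case (4) is (1). Up to notation and a stopping rule, the inexact method of [3] is VSP with $f_n$ replaced by $f_n+I_{\Omega_n}$, where $I_{\Omega_n}$ is the indicator function of $\Omega_n$.

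**Lemma 1.** *If (4) holds for a convex function $f_n$, and $g_n=x_{n-1}-x_n$, then for all $y,p\in X$,*

$$\|x_n-y\|^2+(1-\sigma)\|g_n\|^2+2\lambda_nf_n(x_n)\le\|x_{n-1}-y\|^2+2\lambda_nf_n(p)+2\|g_n\|\,\|p-y\|.\tag{5}$$

*Proof.* By (4), $2\lambda_nf_n(x_n)\le2\lambda_nf_n(p)+2\langle g_n,x_n-p\rangle+\sigma\|g_n\|^2$. Write $x_n-p=(x_n-y)+(y-p)$ and use the identity $2\langle g_n,x_n-y\rangle=\|x_{n-1}-y\|^2-\|x_n-y\|^2-\|g_n\|^2$. □

The following standard consequence is our benchmark.

**Proposition 1.** *Suppose that (4) holds with $f_k+I_{\Omega_k}$ in place of $f_k$ for $k\le n$. If $F(u)\preceq_C F(x_n)$, in particular if $u$ is ideal, then*

$$\Big\langle F(x_n)-F(u),\sum_{k=1}^n\lambda_kz_k\Big\rangle\le\tfrac12\|x_0-u\|^2 .$$

*Proof.* We have $F(x_n)\preceq_C F(x_k)$ and $u\in\Omega_k$ for $k\le n$. Add the inequalities (5) with $y=p=u$. □

## 3 Scalarizations in an order interval

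Throughout this section,

$$\nu=\frac{\rho-1}{\rho+1},\qquad\text{so that}\qquad 1-\nu=\frac2{1+\rho}.$$

**Theorem 1.** *Assume (B) and (3). Every sequence generated by VSP satisfies, for all $u\in\operatorname{dom}F$ and $n\ge1$,*

$$\langle F(x_n),z\rangle\le\Big(\frac{\Lambda_n}{\lambda_n}\Big)^{\nu}\Big(\frac{\|x_0-u\|^2}{2\Lambda_n}+2^\nu\rho\,\langle F(u),z\rangle\Big).\tag{6}$$

For $\rho=1$ this is (2). When $u$ is ideal, the last term vanishes.

*Proof.* **Step 1: a moving reference point.** Given $0<r_1\le\dots\le r_n$, define

$$v_1=u,\qquad r_{k+1}v_{k+1}=r_kv_k+(r_{k+1}-r_k)x_k.\tag{7}$$

Then $r_{k+1}(x_k-v_{k+1})=r_k(x_k-v_k)$, so the following sum telescopes:

$$\sum_{k=1}^nr_k^2\big(\|x_{k-1}-v_k\|^2-\|x_k-v_k\|^2\big)\le r_1^2\|x_0-u\|^2.\tag{8}$$

Put $\eta=\rho\langle F(u),z\rangle$. By (B) and (3), $0\le f_k\le\rho f_j$ for all $j,k$, and $f_k(u)\le\eta$. Convexity gives

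$$r_kf_k(v_k)\le r_1\eta+\rho\sum_{j<k}(r_{j+1}-r_j)f_j(x_j).$$

Apply (5) at step $k$ with $y=p=v_k$, multiply by $r_k^2/2$ and sum. With $R_k=\sum_{j=k}^n\lambda_jr_j$, we obtain

$$\sum_{k=1}^n\lambda_kr_k^2f_k(x_k)\le\frac{r_1^2}2\|x_0-u\|^2+r_1R_1\eta+\rho\sum_{k<n}(r_{k+1}-r_k)R_{k+1}f_k(x_k).\tag{9}$$

**Step 2: choice of the weights.** Set $R_{n+1}=0$. For $k=n,\dots,1$, let $R_k$ be the unique positive solution of $R_k-\lambda_kR_k^{-1/\rho}=R_{k+1}$, and put $r_k=R_k^{-1/\rho}$. The $r_k$ increase, and the $R_k$ agree with those of Step 1. Since $1/\rho\le1$, for $k<n$ we have

$$\frac{r_{k+1}}{r_k}=\Big(1+\frac{\lambda_kr_k}{R_{k+1}}\Big)^{1/\rho}\le1+\frac{\lambda_kr_k}{\rho R_{k+1}}.$$

Thus $\rho(r_{k+1}-r_k)R_{k+1}\le\lambda_kr_k^2$, and (9) yields

$$\lambda_nr_n^2f_n(x_n)\le\tfrac12r_1^2\|x_0-u\|^2+r_1R_1\eta.$$

Let $S_k=R_k^{1+1/\rho}$, so that $r_k^2=S_k^{\nu-1}$ and $r_kR_k=S_k^\nu$. From $\lambda_k=R_k^{1/\rho}(R_k-R_{k+1})$ we get $S_n=\lambda_n$ and $\lambda_k\le S_k-S_{k+1}\le2\lambda_k$. Hence $\Lambda_n\le S_1\le2\Lambda_n$. Since $\langle F(x_n),z\rangle\le f_n(x_n)$, (6) follows. □

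We show next that both terms of (6) have the right exponent.

**Theorem 2.** *Let $\rho>1$ and $0<\alpha<\nu$. There exist an integer $m$ and sequences $z_n\in[1,\rho]^m$, $\lambda_n\in[1,2]$ such that each of the following holds for some proper, positively lower semicontinuous, $\mathbb R^m_+$-convex map $F:\ell^2\to\mathbb R^m_+\cup\{+\infty\}$ and the exact iterates starting from $x_0=0\in\operatorname{dom}F$.*

1. *$F$ vanishes at some point, and $\langle F(x_n),\mathbf 1\rangle\ge n^{\alpha-1}$ for infinitely many $n$.*
2. *$x_0$ is the unique minimizer of $\langle F(\cdot),\mathbf 1\rangle$, and hence is efficient, but $\langle F(x_n),\mathbf 1\rangle\ge n^{\alpha}$ for infinitely many $n$.*

*Proof.* We construct multiobjective linear programs on simplices, and then take a direct sum.

**Step 1: parameters.** Choose $r\in(1,\rho)$ and $a$ with $\alpha<a<(r-1)/(r+1)$. The last inequality allows us to choose $b$ with

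$$\frac{2ra}{1+a}<b<r-1 .$$

For $D,\delta>0$, put $\theta=e^{-D\delta}$, $c=r(1-e^{-a\delta})$, $\mu=b(1-\theta e^{-a\delta})$, and

$$S=\begin{pmatrix}c&-2c\\-2c&\mu+2c\end{pmatrix},\qquad\Theta=\begin{pmatrix}1&0\\0&\theta\end{pmatrix},\qquad R=S-e^{-(1+a)\delta}\,\Theta S\Theta.$$

As $\delta\to0$,

$$\delta^{-2}R\to\begin{pmatrix}ra(1+a)&-2ra(1+a+D)\\-2ra(1+a+D)&(b(a+D)+2ra)(1+a+2D)\end{pmatrix}.$$

The determinant of the limit is quadratic in $D$, with leading coefficient $2ra\big((1+a)b-2ra\big)>0$. Fix $D$ large, and then $\delta$ small, so that $R$ is positive definite. Then $S=\sum_{j\ge0}e^{-(1+a)\delta j}\Theta^jR\Theta^j$ is also positive definite. In particular $\mu-c$, the sum of its entries, is positive.

**Step 2: the vertices.** Fix an integer $K\ge1$, and put

$$T=e^{\delta K},\qquad\varphi_k=e^{a\delta k},\qquad L_k=e^{\delta(K-k)}\qquad(0\le k\le K).$$

Split $\mathbb R^{2K+2}$ into orthogonal planes numbered $0,\dots,K$. In plane $0$ choose $h_0,q_0$ with Gram matrix $S/T$. In plane $k\ge1$ choose $h_k',q_k'$ with Gram matrix $(\varphi_k/L_k)R$, and set

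$$h_k=h_{k-1}+h_k',\qquad q_k=\theta q_{k-1}+q_k',\qquad g_k=h_k+q_k .$$

By induction, $h_k,q_k$ have Gram matrix $(\varphi_k/L_k)S$. For $k\le l$, the component of $g_l$ in the planes $0,\dots,k$ is $h_k+\theta^{l-k}q_k$. Therefore

$$\langle g_l,g_k\rangle=\frac{\varphi_k}{L_k}\big(\theta^{l-k}\mu-c\big)\qquad(1\le k\le l).\tag{10}$$

Let $\xi$ be the vector of plane $0$ with $\langle\xi,h_0\rangle=1$ and $\langle\xi,q_0\rangle=0$. Then $\langle\xi,g_l\rangle=1$ for all $l$, and $\|\xi\|^2=T(S^{-1})_{11}$. Define

$$y_0=0,\qquad y_k=y_{k-1}-L_kg_k,\qquad y_*=-r\xi.$$

These points are affinely independent, because $g_k$ has a nonzero component in plane $k$ and none in later planes.

**Step 3: affine minorants.** For $1\le l\le K$, let $\psi_l(x)=\varphi_l+\langle g_l,x-y_l\rangle$. Note that $c\varphi_k=r(\varphi_k-\varphi_{k-1})$ and $\mu\varphi_k=b(\varphi_k-\theta\varphi_{k-1})$. For $j<l$, (10) gives

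$$\psi_l(y_j)=\varphi_l-r(\varphi_l-\varphi_j)+b(\varphi_l-\theta^{l-j}\varphi_j)\le r\varphi_j-(r-1-b)\varphi_l.\tag{11}$$

For $j>l$ it gives

$$\psi_l(y_j)\le\varphi_l+c\varphi_l\sum_{k=l+1}^je^{-\delta(k-l)}\le\min\Big\{\varphi_l+r(\varphi_j-\varphi_l),\ \Big(1+\frac c{e^\delta-1}\Big)\varphi_l\Big\}.\tag{12}$$

It follows that $\psi_l(y_j)\le r\varphi_j$ for all $j$, and that $\psi_l(y_*)=\psi_l(y_0)-r\le0$. Since $\varphi_k$ grows geometrically, (11) and (12) also provide an integer $m\ge3$, independent of $K$, such that

$$\psi_l(y_j)\le\varphi_j\qquad\text{whenever }|j-l|\ge m-1.\tag{13}$$

Finally, $\psi_l(y_{l-1})=\kappa\varphi_{l-1}$ with $\kappa=e^{a\delta}(1+\mu-c)>1$, and $\kappa\le r$ by (11).

**Step 4: a finite run.** Index the coordinates of $\mathbb R^m$ modulo $m$, with unit vectors $e_j$. In case 1 take the simplex with vertices $y_*,y_0,\dots,y_K$, and in case 2 omit $y_*$. Let $G^K$ be affine on this simplex and $+\infty$ outside it, with

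$$G^K(y_j)=\varphi_je_j,\qquad G^K(y_*)=0\ \text{ in case 1}.$$

Let $w^l\in[1,r]^m$ have coordinate $l$ equal to $1$, coordinate $l-1$ equal to $\kappa$, and all others equal to $r$.

By Step 3, $\langle G^K(\cdot),w^l\rangle\ge\psi_l$ at every vertex, with equality at $y_{l-1}$ and $y_l$. Here (13) covers the other indices congruent to $l$ or $l-1$. Thus $g_l$ is a subgradient of $\langle G^K(\cdot),w^l\rangle$ at every point of the edge $[y_{l-1},y_l]$. Consequently $\lfloor L_l\rfloor$ exact steps, with weight $w^l$ and size $L_l/\lfloor L_l\rfloor\in[1,2]$, lead from $y_{l-1}$ to $y_l$.

We call the list of these weights and step sizes, for $l=1,\dots,K$, the $K$-schedule. Its number of steps lies between two fixed positive multiples of $T$. Its last step has size $1$ and moves the iterate by $\sqrt{(\mu-c)T^a}$.

**Step 5: the direct sum.** Concatenate the schedules of integers $K_1,K_2,\dots$, to be chosen inductively, and call the resulting weights $w_n$. Put $T_p=e^{\delta K_p}$. Let $s_p=2^{-p}T_p^{-1/2}$ in case 1 and $s_p=2^{-p}$ in case 2. On the Hilbert sum of the spaces $\mathbb R^{2K_p+2}$, define

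$$G(x)=\sum_p s_p^2\,G^{K_p}(x^p/s_p),$$

with value $+\infty$ if a term is infinite or the series diverges. Exact proximal steps act separately on the components $x^p$. In case 1, $G$ vanishes at the point with components $s_py_*$, which are square summable. In case 2, $0$ is the unique minimizer of $\langle G(\cdot),\mathbf 1\rangle$.

Let $\Lambda'$ be the sum of the step sizes preceding the $p$-th schedule. By (5) with both reference points equal to $0$, the $p$-th component has norm at most $s_p\sqrt{2r\Lambda'}$ when that schedule begins. Proximal maps are nonexpansive, so this component stays within the same distance of the rescaled run of Step 4. At the last step $n$ of the schedule, therefore,

$$\|x_n-x_{n-1}\|\ge s_p\Big(\sqrt{(\mu-c)T_p^a}-2\sqrt{2r\Lambda'}\Big).$$

The subgradient inequality gives $\|x_n-x_{n-1}\|^2\le\langle G(x_{n-1}),w_n\rangle$. For $K_p$ large, $n-1$ is comparable to $T_p$ and

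$$\langle G(x_{n-1}),w_n\rangle\ge\tfrac12(\mu-c)s_p^2T_p^a.\tag{14}$$

It remains to secure lower semicontinuity for weights with zero entries. Choose $\varepsilon\in(0,1)$ with $(r-\varepsilon)/(1-\varepsilon)\le\rho$, and put $z_n=(w_n-\varepsilon\mathbf 1)/(1-\varepsilon)\in[1,\rho]^m$. All $z_n$ have the same coordinate sum $Z$. Define

$$F=(1-\varepsilon)G+\frac\varepsilon Z\langle G,\mathbf 1\rangle\mathbf 1 .$$

Then $\langle F,z_n\rangle=\langle G,w_n\rangle$, so the iterates are unchanged, and $\langle F,\mathbf 1\rangle$ is a positive multiple of $\langle G,\mathbf 1\rangle$. Every nonzero scalarization of $F$ is a strictly positive scalarization of $G$. It is thus a series of nonnegative, lower semicontinuous convex functions, and is itself lower semicontinuous and convex.

Since $\rho\langle F,\mathbf 1\rangle\ge\langle G,w_n\rangle$ and $a>\alpha$, inequality (14) gives both assertions at the index $n-1$ once $K_p$ is large enough. □

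Quadratic maps have a larger exponent, which can also be found exactly. We call $F$ a *quadratic map centered at $u$* if $F(x)=\frac12B(x-u,x-u)$, where $B:X\times X\to Y$ is bounded, symmetric and bilinear, and $B(x,x)\in C$ for all $x$. Such a map is $C$-convex and has the ideal point $u$.

**Theorem 3.** *Let $\rho>1$ and $\beta=4\sqrt\rho/(1+\sqrt\rho)^2$.*

1. *If $F$ is a quadratic map centered at $u$, (3) holds, and the steps are exact with constant size $\lambda$, then*
$$\langle F(x_n),z\rangle\le\frac{(1+\sqrt\rho)\|x_0-u\|^2}{2\lambda n^\beta}.$$
2. *For every $b\in(\beta,1)$ there is $c>0$ such that, for every $n$, some finite dimensional instance of item 1 with $\lambda=1$ satisfies $\langle F(x_n),z\rangle\ge c\,n^{-b}\|x_0-u\|^2>0$. In this instance $C$ is a cone of positive semidefinite matrices.*

*Proof.* 1. Take $u=0$. Write $f_k(x)=\frac12\langle A_kx,x\rangle$ with $A_k$ self-adjoint, and put $[x,y]=\langle B(x,y),z\rangle$ and $|x|^2=[x,x]$. By (3), $|x|^2\le\langle A_kx,x\rangle\le\rho|x|^2$. Hence

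$$\langle A_kx,x-v\rangle\ge\frac{\rho+1}2[x,x-v]-\frac{\rho-1}2|x|\,|x-v|.$$

The subtracted term is at most $\frac14(\sqrt\rho-1)^2|x|^2+\frac14(\sqrt\rho+1)^2|x-v|^2$. Expanding, with $L=(1+\sqrt\rho)^2/4$, we get

$$\langle A_kx,x-v\rangle\ge L\big(\beta[x,v]-|v|^2\big).\tag{15}$$

Let $N_k=n-k+1$, $r_1=1$ and $r_{k+1}=r_k\big(1+\beta/(2N_k)\big)$. Define $v_k$ by (7) and put $V_k=r_kv_k$. Then $V_1=0$ and $\beta r_kx_k=2N_k(V_{k+1}-V_k)$. For $k<n$, (15) gives

$$\begin{aligned}r_k^2\langle A_kx_k,x_k-v_k\rangle&=r_kr_{k+1}\langle A_kx_k,x_k-v_{k+1}\rangle\\&\ge L\big(2N_k[V_{k+1}-V_k,V_{k+1}]-|V_{k+1}|^2\big)\\&\ge L\big(N_{k+1}|V_{k+1}|^2-N_k|V_k|^2\big).\end{aligned}$$

Since $x_{k-1}-x_k=\lambda A_kx_k$, we also have $2\lambda\langle A_kx_k,x_k-v_k\rangle\le\|x_{k-1}-v_k\|^2-\|x_k-v_k\|^2$. Summing and using (8),

$$r_n^2\big(\langle A_nx_n,x_n-v_n\rangle+L|v_n|^2\big)\le\frac{\|x_0\|^2}{2\lambda}.$$

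By the Cauchy–Schwarz inequality, $\langle A_nx_n,v_n\rangle\le\frac\rho{4L}\langle A_nx_n,x_n\rangle+L|v_n|^2$. Moreover $1-\rho/(4L)\ge1/(1+\sqrt\rho)$. Therefore $f_n(x_n)\le(1+\sqrt\rho)\|x_0\|^2/(4\lambda r_n^2)$. The claim follows from $r_n^2\ge\prod_{j=2}^n(1+1/j)^\beta\ge n^\beta/2$.

2. Let $H=L^2\big((0,\infty),\omega^{-1-b}d\omega\big)$. For $t>0$ put

$$\xi_t(\omega)=\Big(\frac b2+\omega t\Big)e^{-\omega t},\qquad q_t=\sqrt\omega\,\xi_t,\qquad p_t=\frac{\partial_t\xi_t}{\sqrt\omega}=\sqrt\omega\Big(1-\frac b2-\omega t\Big)e^{-\omega t}.$$

The probability density proportional to $s^{-b}e^{-2s}$ has mean $(1-b)/2$ and variance $(1-b)/4$. Substituting $s=\omega t$, we find a constant $c_b>0$ with

$$\|p_t\|^2=\|q_t\|^2=c_b(2-b)t^{b-1},\qquad\langle p_t,q_t\rangle=c_b\,b\,t^{b-1}.$$

The condition $b>\beta$ says precisely that $(p,q)=(p_t,q_t)$ satisfies

$$\sqrt\rho\,\big(\|p\|^2+\|q\|^2\big)<(1+\rho)\langle p,q\rangle.\tag{16}$$

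Choose $\eta\in(0,\frac12)$, independent of $t$, so that (16) survives relative errors of size $\eta$ in $p_t$ and $q_t$.

The ratio $\|p_{t'}-p_t\|/\|p_t\|$ depends only on $t'/t$, and tends to $0$ as $t'/t\to1$. So there is $t_0$ such that, for $t\ge t_0$, the function $(\xi_{t+1}-\xi_t)/\sqrt\omega=\int_t^{t+1}p_{t'}\,dt'$ approximates $p_t$ with relative error at most $\eta/2$. By the same substitution, there is $\varepsilon>0$ such that the restrictions of $p_t$ and $q_t$ to $\{\omega<\varepsilon/t\}$ have relative norm at most $\eta/2$.

Given $n$, put $T=t_0+n$. For $0\le k\le n$, let $x_k\in H$ equal $\xi_{T-k}$ on $\{\omega\ge\varepsilon/T\}$ and $0$ elsewhere. Let $X$ be the span of the $x_k$, and put

$$Wx=\rho^{-1/4}\sqrt\omega\,x,\qquad P_k=\rho^{1/4}(x_{k-1}-x_k)/\sqrt\omega .$$

The perturbed form of (16) reads $\langle P_k-Wx_k,P_k-\rho Wx_k\rangle<0$. Equivalently, $P_k=\frac{\rho+1}2Wx_k+\frac{\rho-1}2U_k$ with $\|U_k\|<\|Wx_k\|$.

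Let $V$ be the span of $W(X)$ and the $P_k$. A multiple of a reflection of $V$, of norm less than $1$, maps $Wx_k$ to $U_k$. Hence there is a symmetric operator $z_k$ on $V$, with spectrum in $[1,\rho]$, such that $z_kWx_k=P_k$.

Let $Y$ be the space of symmetric operators on $V$, with the semidefinite order and the trace pairing. Put $F(x)=\frac12Wx\otimes Wx$ and $z=I$. Then (3) holds. Also $\langle z_kWx_k,Wx\rangle=\langle x_{k-1}-x_k,x\rangle$ for all $x\in X$, so the $x_k$ are the exact iterates with $\lambda=1$.

Since $0\le\xi_T\le1$, we have $\|x_0\|^2\le(T/\varepsilon)^b/b$. On the other hand, $\langle F(x_n),z\rangle\ge\|q_{t_0}\|^2/(8\sqrt\rho)$, which does not depend on $n$. □

These examples use image spaces of large dimension. For large $\rho$, two quadratic objectives already destroy the rate $1/n$.

**Proposition 2.** *Let $\rho\ge2$ be an integer. For infinitely many $n$ there are convex quadratic forms $F_1,F_2$ on a Euclidean space, a unit vector $x_0$ and weights $z_1,\dots,z_n\in[1,\rho]^2$ such that exact steps of size $1/\rho$ give $F_1(x_n)+F_2(x_n)\ge\frac12n^{-6/\ln\rho}$.*

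*Proof.* Fix $J\ge1$ and put $w_j=\rho^{j-J}$. For $t=(t_0,\dots,t_J)$, with $t_{J+1}=0$, define

$$F_i(t)=\frac12\sum_{0\le j\le J,\ j\equiv i\ (\mathrm{mod}\ 2)}w_j(t_j-t_{j+1})^2.$$

Start at $(1,0,\dots,0)$. In stage $j=0,\dots,J-1$, take $N=1/w_j\ge2$ steps, with weight $\rho$ on the objective of the parity of $j$ and weight $1$ on the other.

Each of these steps applies the inverse of a strictly diagonally dominant matrix $D-B$, where $D$ is its diagonal and $B$ has nonnegative entries. By the Neumann series, this inverse dominates $D^{-1}+D^{-1}BD^{-1}$ entrywise. We have $D_{jj},D_{j+1,j+1}\le1+2w_j$ and $B_{j+1,j}=w_j$. So the $(j+1,j)$ entry of the $N$-th power of the inverse is at least $Nw_j(1+2w_j)^{-N-1}\ge e^{-3}$.

All coordinates remain nonnegative, so at the end $t_J\ge e^{-3J}$. Finally, $F_1+F_2\ge t_J^2/2$ and $n\ge\rho^J$. □

## 4 One objective at a time

Let $F_1,\dots,F_m:X\to[0,+\infty]$ be convex functions with a common zero $u$. They may be the components of a map with an ideal point, or any $m$ scalarizations of such a map. Their domains may also differ, so that indicator functions and projections are included.

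We consider (4) with $f_n=F_{i_n}$ and $\lambda_n=\lambda$. The iterations are divided into consecutive blocks of $\tau$ steps, and we assume:

**(C)** every index $1,\dots,m$ occurs in every block.

When $\tau=m$, each block is a permutation, which we call a *sweep*.

**Theorem 4.** *Assume (C), and put $d=\|x_0-u\|$ and $\gamma=(1-\sigma)/(5\tau)$. Let $D_k$ be the diameter of $\{x_n:(k-1)\tau\le n\le k\tau\}$. Then, for all $k\ge1$,*

$$D_k^2\le20\,d^2k^{-\gamma},\qquad 2\lambda\sum_{n=(k-1)\tau+1}^{k\tau}F_{i_n}(x_n)\le5\,d^2k^{-\gamma}.\tag{17}$$

In particular, for projections onto closed convex sets with a common point, $x_{k\tau}$ lies within $\sqrt{20}\,d\,k^{-1/(10\tau)}$ of every set.

*Proof.* **Step 1: comparison with an earlier block.** Number the first $k$ blocks backwards, so that block $1$ is the last. With sums taken over the steps of block $j$, put

$$E_j=\sum\|x_n-x_{n-1}\|^2,\qquad\Phi_j=2\lambda\sum F_{i_n}(x_n),\qquad Q_j=(1-\sigma)E_j+\Phi_j.$$

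By (5) with $y=p=u$, we have $\sum_jQ_j\le d^2$ and $D_k\le2d$.

Fix $j\ge2$ and let $y$ be the last iterate of block $j$. For each $i$, choose an iterate $p_i$ produced in this block by $F_i$. Then

$$\|p_i-y\|\le\sqrt{\tau E_j},\qquad2\lambda F_i(p_i)\le\Phi_j.$$

Apply (5) with this $y$, and with $p=p_{i_n}$, to each step $n$ in the blocks $j-1,\dots,1$. Over all these steps, the last two terms of (5) add up to at most

$$B_j=\tau(j-1)\Phi_j+2\tau\sqrt{E_j}\sum_{l<j}\sqrt{E_l}.$$

Summing up to an arbitrary step shows that every iterate from $y$ to $x_{k\tau}$ lies within $\sqrt{B_j}$ of $y$. Summing to the end bounds the later $Q_l$. Thus

$$D_k^2\le4B_j,\qquad\sum_{l<j}Q_l\le B_j.\tag{18}$$

**Step 2: averaging over the earlier block.** For $2\le j\le k$, put

$$\omega_j=(j-1)^{-\gamma}-j^{-\gamma}\le\frac{\gamma\,j^{-\gamma}}{j-1}.$$

Let $a_j=j^{-\gamma/2}\sqrt{E_j}$ and $S=\sum_{j=1}^kj^{-\gamma}Q_j$. Hardy's inequality [8, Theorem 326] states that $\sum_j\big(j^{-1}\sum_{l\le j}a_l\big)^2\le4\sum_ja_j^2$. Together with the Cauchy–Schwarz inequality, it gives

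$$\begin{aligned}\sum_{j=2}^k\omega_jB_j&\le\gamma\tau\sum_{j=1}^kj^{-\gamma}\Phi_j+2\gamma\tau\sum_{j=2}^k\frac{a_j}{j-1}\sum_{l<j}a_l\\&\le\gamma\tau\sum_{j=1}^kj^{-\gamma}(\Phi_j+4E_j)\le\frac45S.\end{aligned}\tag{19}$$

On the other hand,

$$\sum_{j=2}^k\omega_j\sum_{l<j}Q_l=\sum_{l=1}^k(l^{-\gamma}-k^{-\gamma})Q_l\ge S-d^2k^{-\gamma}.$$

By (18) and (19), $S\le5d^2k^{-\gamma}$. Since $\Phi_1\le S$, the second inequality in (17) follows.

The same relations give $(1-k^{-\gamma})D_k^2\le\frac{16}5S\le16d^2k^{-\gamma}$. Adding $k^{-\gamma}D_k^2\le4d^2k^{-\gamma}$ proves the first. □

The exponent must be of order $1/\tau$, even for sweeps through linear subspaces.

**Theorem 5.** *For every $m\ge1000$ and $k\ge1$, there are subspaces $A_1,\dots,A_m$ of a Euclidean space of dimension $3\lfloor\log_2k\rfloor+4$, a unit vector $x_0$ and $k$ sweeps of orthogonal projections such that*

$$\max_i\operatorname{dist}(x_{km},A_i)^2\ge\tfrac12\,k^{-300/m}.$$

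*Proof.* **Step 1: the subspaces.** Put $N=2\lfloor m/4\rfloor$, $\omega=e^{2\pi\mathrm i/N}$ and $J=\lfloor\log_2k\rfloor+1$. Choose integers with

$$n_0\ge\dots\ge n_{J-1}=1,\qquad n_j\le2n_{j+1},\qquad\sum_jn_j=k.$$

To find them, start from $n_j=2^{J-1-j}$ and repeatedly lower the last of the largest terms by one. This reaches the sum $k$ because $J\le k\le2^J-1$. Put $s_j=1/(4n_j)$.

Let $L$ have orthonormal basis $e_0,\dots,e_J$. For $0\le j<J$, identify $P_j=\operatorname{span}\{e_j,e_{j+1}\}$ with $\mathbb C$ through $e_j=1$ and $e_{j+1}=\mathrm i$. Let $X$ be the real orthogonal sum of $L$ and further copies $P_0',\dots,P_{J-1}'$ of $\mathbb C$. In $P_j\oplus P_j'=\mathbb C^2$, consider

$$w_{j,l}=\Big(1-s_j+s_j\omega^l,\ \sqrt{s_j(1-s_j)}\,(1-\omega^l)\Big),\qquad l=1,\dots,N.$$

Their Hermitian products are

$$\langle w_{j,l},w_{j,l'}\rangle=1-s_j+s_j\omega^{l-l'}.\tag{20}$$

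In particular they are unit vectors, and $w_{j,N}=(1,0)$.

For $p\in\{0,1\}$, the spaces $P_j\oplus P_j'$ with $j\equiv p\pmod2$ are mutually orthogonal. Let $A_{p,l}$ be the sum of the complex lines $\mathbb Cw_{j,l}$ with $j\equiv p$, and of the real lines $\mathbb Re_i$ contained in none of these $P_j$. Then $A_{p,N}=L$. This defines $2N$ subspaces, and we take the remaining $m-2N$ equal to $L$.

**Step 2: two orders.** Projection of $\zeta w_{j,l}$ onto $\mathbb Cw_{j,l'}$ multiplies the coefficient $\zeta$ by the number (20). Start in $L$ and project onto the $A_{p,l}$ in the *turning order*

$$l=N-1,\ N-2,\ \dots,\ 1,\ N.$$

The result lies in $L$. Its component in $P_j$, for $j\equiv p$, has been multiplied by $a_j=(1-s_j+s_j\omega)^N$. The error bound for linear interpolation gives $|1-s+se^{\mathrm it}-e^{\mathrm ist}|\le st^2/2$ for $s\in[0,1]$. Therefore

$$|a_j-e^{2\pi\mathrm is_j}|\le2\pi^2s_j/N.\tag{21}$$

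Consider also the *neutral order*

$$l=2,\ 4,\ \dots,\ N-2,\ N-1,\ N-3,\ \dots,\ 1,\ N.$$

Here the factors (20) come in conjugate pairs, and the multiplier is the real number

$$b_j=|1-s_j+s_j\omega^2|^{N-2}\,|1-s_j+s_j\omega|^2.$$

Since $1\ge|1-s+se^{\mathrm it}|^2\ge1-st^2$, we get

$$0\le1-b_j\le8\pi^2s_j/N.\tag{22}$$

In particular, the neutral order acts diagonally in the basis $e_0,\dots,e_J$.

**Step 3: transport along the basis.** Start at $x_0=e_0$ and run stages $j=0,\dots,J-1$. Stage $j$ consists of $n_j$ identical sweeps. Each uses the family with the parity of $j$ in the turning order, then the other family in the neutral order, and then the remaining copies of $L$.

Such a sweep leaves invariant the three spaces $\operatorname{span}\{e_i:i<j\}$, $P_j$ and $\operatorname{span}\{e_i:i>j+1\}$. We have $s_{j\pm1}\le2s_j$ whenever these numbers are defined. By (21) and (22), the restriction of the sweep to $P_j$ differs in norm by at most $18\pi^2s_j/N$ from the rotation through $2\pi s_j$.

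Both maps are contractions, and $n_js_j=1/4$. So the whole stage differs on $P_j$ by at most $9\pi^2/(2N)<45/N$ from the rotation taking $e_j$ to $e_{j+1}$. By induction, the iterate at the end of stage $j$ lies in $\operatorname{span}\{e_0,\dots,e_{j+1}\}$, and its $e_{j+1}$ coordinate is at least $(1-45/N)^{j+1}$.

**Step 4: the final residual.** Let $\zeta$ be the component of $x_{km}$ in $P_{J-1}$, and let $p\equiv J-1$. Since $s_{J-1}=1/4$, (20) gives $\langle w_{J-1,N},w_{J-1,N/2}\rangle=1/2$. Hence

$$\operatorname{dist}(x_{km},A_{p,N/2})^2\ge\tfrac34|\zeta|^2\ge\tfrac34(1-45/N)^{2J}.$$

From $N\ge(m-3)/2$ and $m\ge1000$ we obtain $1-45/N\ge e^{-100/m}$. As $J\le1+\log_2k$, the last expression is at least $\frac34e^{-1/5}k^{-200/(m\ln2)}\ge\frac12k^{-300/m}$. □

We now state the conclusion for vector problems. Consider all maps $F=(F_1,\dots,F_m)$ on Hilbert spaces whose components are nonnegative, convex and $1$-Lipschitz, with a common zero within distance $1$ of $x_0$. Let $W_m(k)$ be the supremum of $\max_iF_i(x_{km})$ over these maps and all choices of $k$ exact sweeps with $\lambda=1$.

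**Corollary 1.** *For $m\ge1000$ and $k\ge1$,*

$$0.7\,k^{-150/m}\le W_m(k)\le7\,k^{-1/(10m)}.$$

*Consequently, for $0<\varepsilon\le1/2$, the least $k$ with $W_m(k)\le\varepsilon$ is $\varepsilon^{-\Theta(m)}$, with absolute implied constants. The upper bound on $W_m(k)$ holds for every $m$.*

*Proof.* Each $F_i$ produces an iterate within $D_k$ of $x_{km}$. By (17), $F_i(x_{km})\le\frac52k^{-\gamma}+\sqrt{20}\,k^{-\gamma/2}\le7k^{-\gamma/2}$, where $\gamma=1/(5m)$.

For the lower bound, take $F_i=\operatorname{dist}(\cdot,A_i)$ in Theorem 5. The iterates stay in the unit ball, where the proximal map of $F_i$ is the projection onto $A_i$. □

By Proposition 1, the same sweeps with the descent constraint give $\max_iF_i(x_{km})\le1/(2k)$, whatever the value of $m$.

## 5 Final remarks

**Remark 1.** The exponential cost in Corollary 1 comes from changing the order. With a fixed order, nonexpansiveness makes the displacements $\|x_{km}-x_{(k-1)m}\|$ nonincreasing. By (5) their squares sum to at most $m$, so the $k$-th is at most $\sqrt{m/k}$. Using (5) again, the quantity $Q_1$ in the proof of Theorem 4 is at most $2\sqrt{m/k}$. Then $\max_iF_i(x_{km})\le Q_1/2+\sqrt{mQ_1}$, so a number of sweeps polynomial in $m$ and $1/\varepsilon$ suffices.

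**Remark 2.** The inexact step includes explicit gradient steps. If $\nabla f_n$ is $L$-Lipschitz and $\lambda_nL\le\sigma$, then $x_n=x_{n-1}-\lambda_n\nabla f_n(x_{n-1})$ satisfies (4) with $\varepsilon_n=\frac L2\|x_n-x_{n-1}\|^2$. Under this step size condition, Theorem 1 covers gradient descent with changing weights, and Theorem 4 covers incremental gradient methods.

**Remark 3.** Our lower bounds concern the iterates themselves. Under (3), if there is an ideal point, summing (5) shows that the best iterate and the $\lambda$-weighted average retain the rate $O(1/\Lambda_n)$. The schedules in the lower bounds are also chosen adversarially, and we make no claim about random schedules or particular adaptive rules.

**Remark 4.** Three questions remain open.

- For sweeps we have determined the order $1/m$ of the exponent, but not its constant.
- The number of objectives in Theorem 2 grows as $\alpha\to\nu$. The exact exponent for a prescribed number of objectives is unknown, although Proposition 2 shows that for two objectives it tends to zero as $\rho\to\infty$.
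- The example in Theorem 3 uses semidefinite cones whose dimension depends on $n$. We do not know whether that exponent is also optimal for orthants.
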